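# Frequency selection in circuits with two clock domains: an approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $N$ operating points for a circuit with two clock domains. The circuit meets the real-time constraints of independent tasks by sharing its time among these points, with no switching overhead. For any finite set of candidate points, any power function and any distribution of the tasks, we prove that a table of $\lceil(1+\varepsilon)N\rceil$ points which no exchange of $O(\varepsilon^{-2})$ points improves uses no more energy than the best table of $N$ points. For finitely many tasks with rational data, this gives a polynomial-time algorithm for each fixed $\varepsilon$. Unless P = NP, the extra points cannot be avoided, and no such scheme exists for three domains. The positive results rest on an exchange inequality valid for every average of quasi-convex minimization problems over a convex hull in $\mathbb{R}^3$.

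**keywords:** Energy consumption; local search; circuit design; convex hull.

## 1 Introduction

Frequency scaling is one of the main ways to save energy in a real-time circuit. The circuit offers a short table of operating points, fixed at design time, and reaches intermediate speeds by sharing its time among them. Its consumption therefore depends on how the table was chosen.

With a single clock, this choice is well understood. The worst case is treated in [21], and the choice of voltage levels in [13]. Gaujal and Thierry [12] describe the workload by a measure $\mu$, take time sharing into account, and find the best $N$ frequencies on a grid by dynamic programming. For a convex power function, their recurrence is a fixed-link shortest path problem in a Monge graph, which can now be solved in nearly linear time [8]. This approach depends on the frequencies being totally ordered.

Many circuits have two clocks, for instance one for the cores and one for the memory, and the best pair of frequencies varies from task to task [22]. An operating point is then a pair, and there is no order along which to run a dynamic program. Two special cases have been studied under other names. With a quadratic power function, the problem is dual quantization [19], where tables are computed by local numerical optimization. With a convex power function and a uniform measure, it asks for an inscribed polytope of largest volume. Greedy rules with worst-case error bounds are known for such polytopes [14, 16]. We know of no efficient algorithm for two domains that is guaranteed to match the best table for a general workload, even with a constant factor more points.

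This paper gives one, and shows that two domains are the limit. We assume that tasks are independent and that switching is free.

- With two domains and finitely many candidates, a locally optimal table of about $(1+\varepsilon)N$ points is at least as good as every table of $N$ points (Theorem 1). The power function and the measure are arbitrary. When the energy can be evaluated exactly in polynomial time, a table this good is found in polynomial time for fixed $\varepsilon$ (Theorem 2).
- With exactly $N$ points, the energy in excess of that of an ideal continuous circuit cannot be approximated within any factor, unless P = NP (Theorem 3). The energy saved by the table can still be approximated arbitrarily well (Corollary 1).
- With three domains, Theorem 2 fails unless P = NP. If the input may prescribe additional operating points, no constant factor on $N$ is enough under the Exponential Time Hypothesis (Theorem 3).

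The analysis of local search through separators is due to Mustafa and Ray [18] and to Chan and Har-Peled [6]. The closest results are the scheme of [18] for hitting halfspaces in $\mathbb{R}^3$ and its extension to maximum coverage by Chaplick, De, Ravsky and Spoerhase [7], who use divisions balanced between the two solutions being compared. Related analyses exist for clustering [3, 9]. In these covering and clustering problems, each client is served by one selected point. Here a task is served by a mixture of points, and two points may be useless separately but useful together. The saving is thus not submodular. The main new ingredient is an exchange inequality that holds nonetheless (Lemma 2).

Section 2 sets up the model. Section 3 gives the algorithm and its analysis, and Section 4 the lower bounds. Section 5 draws some further consequences.

## 2 Presentation of the model

### 2.1 Tables, tasks and the measure $\mu$

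A circuit with $d$ clock domains runs at a frequency vector $f\in[0,1]^d$ and then draws power $g(f)$. We do not assume that $g$ is convex. An *operating point* is a point $(f,g(f))\in\mathbb{R}^{d+1}$, which we often identify with $f$.

A finite set $F_0$ of operating points is mandatory. It contains the corners of the cube, which play the role of the frequencies $0$ and $1$ in [12]. The designer chooses a *table* $F\subseteq C$, where $C$ is a set of $n$ candidates disjoint from $F_0$. Mandatory points are not counted in the size of a table. By time sharing, the pairs (mean frequency vector, mean power) that the circuit can reach form the polytope

$$K(F)=\operatorname{conv}(F_0\cup F).$$

A *task* is described by the nonempty closed convex set $X\subseteq[0,1]^d$ of the mean frequency vectors that meet its constraints. Here are three examples with $d=2$.

- A prescribed mean speed gives a single point, as in [12].
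- A task needing $w_1$ and $w_2$ cycles of the two domains within time $D$ gives $x_1\ge w_1/D$ and $x_2\ge w_2/D$.
- Work $w$ that can be split between two different cores gives $a_1x_1+a_2x_2\ge w/D$.

The least mean power for the task is $\min\{y:(x,y)\in K(F),\ x\in X\}$. Tasks are independent, in the sense that each has its own time window and no work moves between them. The measure $\mu$ gives the share of time spent on each kind of task.

### 2.2 Statement of the problem

For $d=2$, our proofs work in the following *general model*. The sets $F_0\neq\emptyset$ and $C$ are any disjoint finite subsets of $\mathbb{R}^3$. A task is a function $\varphi:\mathbb{R}^3\to\mathbb{R}\cup\{+\infty\}$ whose sublevel sets are closed and convex, and which is finite somewhere on $K(\emptyset)$. Its cost is

$$\varphi[F]=\min_{z\in K(F)}\varphi(z).$$

The measure $\mu$ is any nonnegative measure on tasks for which these costs are integrable. A circuit task $X$ corresponds to $\varphi(x,y)=y$ for $x\in X$, and $\varphi(x,y)=+\infty$ otherwise.

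The expected power of a table, and its optimum over tables of at most $N$ points, are

$$H(F)=\int\varphi[F]\,d\mu(\varphi),\qquad H^*(N)=\min_{|F|\le N}H(F).$$

We use the same notation for circuits with $d=3$. Adding points to a table never increases $H$. The problem is to find a table $F$ with $H(F)\le H^*(N)$ and with as few points beyond $N$ as possible.

## 3 Local Search Solution

A table $L'$ is a *$q$-neighbor* of $L$ if $|L'|=|L|$ and $|L'\setminus L|\le q$. The table $L$ is *$q$-stable* if no $q$-neighbor has a smaller value of $H$. The algorithm is shown in Figure 1.

```
L := any table of M candidates
repeat t times
    L := a q-neighbor of L that minimizes H
return L
```

Fig. 1. Local search, with $t\,n^{O(q)}$ evaluations of $H$

Let $\gamma=25000$. We have not tried to optimize this constant.

**Theorem 1.** *In the general model, let $M,q\ge1$ and $0\le N\le(1-\gamma/\sqrt q)M$. Every table $L$ of $M$ points with $H(L)>H^*(N)$ has a $q$-neighbor $L'$ such that*

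$$H(L')-H^*(N)\le\Big(1-\frac1M\Big)\big(H(L)-H^*(N)\big).$$

*In particular, every $q$-stable table $L$ of $M$ points satisfies $H(L)\le H^*(N)$.*

We say that $H$ is *exactly computable* if its values are rational and can be computed in time polynomial in the size of the input. This holds for a circuit with rational operating points and finitely many tasks, given as rational polygons with rational weights: each cost is then the value of a linear program.

**Theorem 2.** *In the general model, suppose that $H$ is exactly computable, and let $0<\varepsilon\le1$. A table $F$ with*

$$|F|\le(1+\varepsilon)N\qquad\text{and}\qquad H(F)\le H^*(N)$$

*can be found in time $n^{O(1/\varepsilon^2)}$ times a polynomial in the size of the input.*

To prove these results, we compare $L$ with an optimal table $O$. Section 3.1 splits the passage from $L$ to $O$ into separate exchanges whose gains add up to at least $H(L)-H(O)$. Section 3.2 shows that these exchanges can be made small, with none of them enlarging the table.

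### 3.1 An exchange inequality

Fix a point $c\in F_0$.

**Lemma 1.** *Let $U\subset\mathbb{R}^3$ be finite, with $c\in U$. There is a graph $G$ on $U$ with no $K_5$ minor such that:*

*(a) every point of $\operatorname{conv}U$ lies in $\operatorname{conv}(\{c\}\cup T)$ for some clique $T$ of $G$ with $|T|\le3$;*

*(b) if an open halfspace $\Pi$ does not contain $c$, then $\Pi\cap U$ is empty or induces a connected subgraph of $G$.*

*Proof.* Let $P=\operatorname{conv}U$. If $P$ has dimension 3, triangulate its facets using only their vertices. If it has dimension 2, triangulate $P$ itself in the same way. In both cases, call *cells* the vertex sets of the triangles. In lower dimension, the only cell is the vertex set of $P$.

Join any two vertices that share a cell. This graph is planar and contains the edges of $P$. The sets $\operatorname{conv}(\{c\}\cup T)$, with $T$ a cell, cover $P$. In dimension 3, this is seen by extending a ray from $c$ to its last point in $P$. This gives (a).

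For each $u\in U$ that is not a vertex of $P$, choose a cell $T$ with $u\in\operatorname{conv}(\{c\}\cup T)$, and join $u$ to the points of $T$. Adding a vertex whose neighbors form a clique of size at most 3 creates no $K_5$ minor. Indeed, its degree is too small for it to be a branch set on its own, and it can be deleted from any larger branch set.

It remains to prove (b). Let $\Pi=\{\lambda>0\}$ with $\lambda$ affine. From any vertex of $P$, a path of edges along which $\lambda$ increases leads to the face where $\lambda$ is largest, and the graph of that face is connected. So the vertices of $P$ in $\Pi$ induce a connected subgraph. Any other $u\in\Pi\cap U$ has a neighbor among them, since the complement of $\Pi$ is convex and contains $c$. ∎

Let $L$ and $O$ be two tables and $W=L\cup O$. Let $G$ be the graph of Lemma 1 for $U=F_0\cup W$. A *cover* is a nonempty list $V_1,\dots,V_m$ of subsets of $W$ such that every clique of $G[W]$ is contained in some $V_i$. Let $I_i$ be the set of points that belong to $V_i$ and to no other member of the list, and let $B_i=V_i\setminus I_i$. The exchange attached to $V_i$ turns $L$ into

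$$S_i=(L\setminus I_i)\cup(O\cap V_i).$$

Note that $B_i\subseteq S_i$, because each point of $B_i$ belongs to $L$ or to $O$.

**Lemma 2.** *For every cover,*

$$\sum_{i=1}^m\big(H(S_i)-H(L)\big)\le H(O)-H(L).\tag{1}$$

*Proof.* We first show that, for every open halfspace $\Pi$,

$$\Pi\cap K(S_i)=\emptyset\ \text{ and }\ \Pi\cap V_i\neq\emptyset\quad\Longrightarrow\quad\Pi\cap U\subseteq I_i\setminus O.\tag{2}$$

Such a halfspace avoids $F_0$ and $B_i$, so it contains a point of $I_i$. Since edges are cliques, the neighbors of a point of $I_i$ lie in $F_0\cup V_i$. Those that lie in $\Pi$ therefore belong to $I_i$. By Lemma 1(b), $\Pi\cap U\subseteq I_i$. As $I_i\cap O\subseteq S_i$, this proves (2). In particular, such a halfspace avoids $K(O)$.

Fix a task $\varphi$, with minimizers $z$ on $K(L)$ and $z'$ on $K(O)$. Let $T$ and $T'$ be cliques given by Lemma 1(a) for $z$ and $z'$. Choose $j$ and $j'$ with $T\setminus F_0\subseteq V_j$ and $T'\setminus F_0\subseteq V_{j'}$. We prove three facts, each by strict separation of compact convex sets.

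(i) *Every $K(S_i)$ meets the segment $[z,z']$.* Otherwise some open halfspace $\Pi$ contains the segment and avoids $K(S_i)$. Since $z\in\Pi$, it contains a point of $F_0\cup L$, which must lie in $L\setminus S_i\subseteq I_i$. By (2), $\Pi$ avoids $K(O)$, although $z'\in\Pi$.

(ii) *If $i\neq j$, then $z\in K(S_i)$.* Otherwise some $\Pi$ contains $z$ and avoids $K(S_i)$. As in (i), $\Pi\cap U\subseteq I_i$. Since $c\notin\Pi$, some point of $T$ lies in $\Pi$. This point belongs to both $I_i$ and $V_j$, which is impossible.

(iii) *$z'\in K(S_{j'})$.* Otherwise some $\Pi$ contains $z'$ and avoids $K(S_{j'})$. It then contains a point of $T'\setminus F_0\subseteq V_{j'}$. By (2), it avoids $K(O)$, although $z'\in\Pi$.

The sublevel sets of $\varphi$ are convex, so (i) gives $\varphi[S_i]\le\max(\varphi[L],\varphi[O])$ for all $i$. Consider the sum $\sum_i(\varphi[S_i]-\varphi[L])$.

If $\varphi[O]\le\varphi[L]$, all its terms are nonpositive, and the term $j'$ is at most $\varphi[O]-\varphi[L]$ by (iii). If $\varphi[O]>\varphi[L]$, the terms $i\ne j$ are nonpositive by (ii), and the term $j$ is at most $\varphi[O]-\varphi[L]$. In both cases the sum is at most $\varphi[O]-\varphi[L]$. Integrating against $\mu$ gives (1). ∎

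### 3.2 Bounding $q$

For $v\in W$, let $\chi(v)=\mathbf 1_O(v)-\mathbf 1_L(v)$. The weight of a set is the sum of the weights of its points. The definition of $S_i$ gives

$$|S_i|\le|L|+\chi(V_i)+|B_i|.\tag{3}$$

We therefore look for a cover by small sets with $\chi(V_i)+|B_i|\le0$.

We use the separator theorem of Alon, Seymour and Thomas [2]. The vertices of an $s$-vertex graph with no $K_5$ minor can be partitioned into a separator of size at most $5^{3/2}\sqrt s$ and two parts of size at most $2s/3$, with no edge between the two parts. We combine it with a sliding window, a device familiar from two-color bisection in circuit layout [4]. Set $\kappa=61$.

**Lemma 3.** *Consider a graph with no $K_5$ minor and $s\ge2$ vertices, with vertex weights $\psi\in[-1,2]$ of mean $\rho$. Its vertices can be partitioned into sets $A_1,A_2$ of sizes $\lfloor s/2\rfloor,\lceil s/2\rceil$ such that*

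$$\psi(A_i)\le\rho|A_i|+3\qquad(i=1,2),$$

*and such that some set $Z$ of at most $2\kappa\sqrt s$ vertices meets every edge between $A_1$ and $A_2$.*

*Proof.* Order the vertices by listing a separator first and then the two parts, each ordered recursively. For a position $r$, let $Z_r$ be the set of those among the first $r$ vertices that have a neighbor after position $r$. Since $5^{3/2}+\kappa\sqrt{2/3}\le\kappa$, induction gives $|Z_r|\le\kappa\sqrt s$.

Consider the $s$ cyclic windows of length $\lfloor s/2\rfloor$ in this order. Their average weight is $\rho\lfloor s/2\rfloor$, and consecutive windows differ in weight by at most 3. So some window $A_1$ has weight within 3 of $\rho|A_1|$. Its complement $A_2$ then has weight within 3 of $\rho|A_2|$. One of the two sets occupies an interval of positions $r+1,\dots,r'$. Take $Z=Z_r\cup Z_{r'}$. ∎

**Lemma 4.** *If $|L|=M\geq1$ and $|O|\le(1-\gamma/\sqrt q)M$, there is a cover with $|V_i|\le q$ and $|S_i|\le M$ for all $i$.*

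*Proof.* We split $W$ recursively, and each set $V$ carries some marked points. Within $V$, let $\psi(v)=\chi(v)+1$ if $v$ is marked and $\psi(v)=\chi(v)$ otherwise. Let $\rho(V)$ be the mean of $\psi$ on $V$. No point of $W$ is marked at the start. Since $|W|\le2M$,

$$\rho(W)=\frac{|O|-M}{|W|}\le-\frac{\gamma}{2\sqrt q}.\tag{4}$$

If a set $V$ has size $s>q$, apply Lemma 3 to $G[V]$ and replace $V$ by $A_1\cup Z$ and $A_2\cup Z$. Both sets inherit the marks of $V$, and the points of $Z$ are marked in both. Every clique of $G[V]$ lies in one of the two sets.

The hypothesis implies $q\ge\gamma^2\ge(10\kappa)^2$. So a new set $V'=A_i\cup Z$ satisfies

$$s/3\le|V'|\le\lceil s/2\rceil+2\kappa\sqrt s\le3s/4.$$

The process therefore ends with a cover by sets of size at most $q$.

With its new marks, $V'$ has weight at most $\rho(V)|A_i|+3+2|Z|$. Since $\rho(V)\ge-1$, this is at most $\rho(V)|V'|+3+3|Z|$. Hence

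$$\rho(V')\le\rho(V)+\frac{3(3+6\kappa\sqrt s)}{s}\le\rho(V)+\frac{27\kappa}{\sqrt s}.$$

Along a branch of the recursion, the sets that are split have size greater than $q$, and each has at most $3/4$ of the size of the previous one. The total increase of $\rho$ is thus at most

$$\frac{27\kappa}{(1-\sqrt{3/4})\sqrt q}\le\frac{202\kappa}{\sqrt q}\le\frac{\gamma}{2\sqrt q}.$$

By (4), every final set $V_i$ has $\rho(V_i)\le0$.

A point shared by two final sets belongs to the set $Z$ of the split that separated them. So all points of $B_i$ are marked, and $\chi(V_i)+|B_i|\le0$. We conclude with (3). ∎

### 3.3 Proofs of the theorems

*Proof of Theorem 1.* Let $O$ be an optimal table of at most $N$ points, and take the cover of Lemma 4.

If $H(S_i)<H(L)$, then $S_i$ contains a point outside $L$. Since $|S_i|\le M$, it must also omit a point of $L\cap I_i$. The sets $I_i$ are disjoint, so at most $M$ terms of the sum (1) are negative. One of them therefore satisfies

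$$H(L)-H(S_i)\ge\frac{H(L)-H(O)}{M}.$$

Complete $S_i$ to a table $L'$ of $M$ points with points of $L$. Then $H(L')\le H(S_i)$ and $|L'\setminus L|\le|V_i|\le q$. ∎

*Proof of Theorem 2.* If $\varepsilon N<2$, try all tables of at most $N$ points. Otherwise let $M=\lfloor(1+\varepsilon)N\rfloor$, and return $C$ if $n\le M$. In the remaining case, $M-N\ge\varepsilon N/2\ge\varepsilon M/4$, so Theorem 1 applies with $q=\lceil(4\gamma/\varepsilon)^2\rceil$.

There is a bound $b$, polynomial in the size of the input, such that all values of $H$ have numerator and denominator at most $2^b$ in absolute value. Run the algorithm of Figure 1 with $t=M(3b+2)$. The value of $H$ never increases. If the final gap $H(L)-H^*(N)$ were positive, Theorem 1 would bound it by $2^{b+1}e^{-(3b+2)}<2^{-2b}$. But two distinct values of $H$ differ by at least $2^{-2b}$. ∎

### 3.4 Continuous frequencies

Suppose now that a circuit with two domains may use any frequencies in the square. As in [12], we restrict them to a grid of step $1/k$. Rounding to the nearest grid point could move a thin triangle away from the speed that it emulates, so we round differently.

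**Proposition 1.** *Let $g$ be $p$-Lipschitz for the maximum norm. For every finite table $F\subset[0,1]^2$, there is a table $F'\subseteq\{0,1/k,\dots,1\}^2$ with $|F'|\le|F|$ such that the cost of every circuit task increases by at most $2p/(k+1)$.*

*Proof.* Let $\delta=1/(k+1)$. Every number in $[0,1]$ equals $(i+\zeta)\delta$ for some $i\in\{0,\dots,k\}$ and $\zeta\in[0,1]$. So every $f\in F$ can be written

$$f=(1-\delta)f'+\delta f'',$$

with $f'$ on the grid and $f''$ in the square. Moreover $\|f-f'\|_\infty\le\delta$. Let $F'$ consist of those points $f'$ that are not mandatory. For $f\in F_0$, put $f'=f''=f$.

Consider a mixture $x=\sum\alpha_ff$ of points of $F_0\cup F$. Then $x=(1-\delta)\sum\alpha_ff'+\delta\sum\alpha_ff''$, and $\sum\alpha_ff''$ is a mixture of the corners. Since $\max g-\min g\le p$, this new way of reaching $x$ has mean power at most

$$(1-\delta)\sum\alpha_f\big(g(f)+p\delta\big)+\delta\max g\le\sum\alpha_fg(f)+2p\delta.\qquad∎$$

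If $\mu$ has mass 1 and $k\ge2p/\eta$, Theorems 1 and 2 applied to the grid thus come within $\eta$ of the best expected power attainable with $N$ unrestricted points.

## 4 Lower bounds

In this section $g$ is convex, and there are finitely many tasks, each a single point of the cube. We write $h_F(x)$ for the cost of the task $\{x\}$. By convexity $h_F\ge g$. The *excess* of a table is $H(F)-\int g\,d\mu$, its loss with respect to a circuit that can use all frequencies.

### 4.1 Two constructions

We encode graphs by faces of polytopes, in the spirit of the reductions of [10] in dimension three and [5] in dimension four.

Let $\Gamma$ be a simple graph with edge set $E$ and no isolated vertex. Let $d=3$, or let $d=2$ with $\Gamma$ planar. In polynomial time, we can find rational points $a_v=(f_v,y_v)$, with $f_v$ in the open cube, and rational affine functions $\ell_e,\ell_v$ on $\mathbb{R}^d$, such that:

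- $y_w\ge\ell_e(f_w)$ for every vertex $w$, with equality exactly when $w$ is an end of the edge $e$;
- $y_w\ge\ell_v(f_w)$ for every vertex $w$, with equality exactly when $w=v$.

For $d=3$, take $a_v=(t_v,t_v^2,t_v^3,t_v^4)$ with distinct $t_v\in(0,1)$. The functions $\ell_{uv}$ and $\ell_v$ are read off the polynomials $(t-t_u)^2(t-t_v)^2$ and $(t-t_v)^4$.

For $d=2$, complete $\Gamma$ to a triangulation. A triangulation has a straight-line drawing whose inner faces are exactly the affine pieces of a convex function. A rational drawing and lifting can be computed in polynomial time, by the Tutte embedding followed by the Maxwell–Cremona lifting (see [20]). The functions $\ell_e,\ell_v$ are then found by linear programming.

For each edge $e=uv$, let $m_e=(f_u+f_v)/2$, and let $w_e$ be a coordinate vector not parallel to $f_u-f_v$. Each construction adds two frequencies $b_e,b'_e$, which depend affinely on a parameter $\tau$ and equal $m_e$ when $\tau=0$. They are placed at a height $\sigma\ge0$ above $\ell_e$. The corners of the cube are placed at a height $Y$. For small $\tau>0$ and large $Y$, the new frequencies lie in the open cube, and the following holds.

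> (P) All the points other than $a_u,a_v$ and those over $b_e,b'_e$ lie strictly above $\ell_e$. All the points other than $a_v$ lie strictly above $\ell_v$.

Indeed, the lifted midpoint of an edge $e'$ lies strictly above every $\ell_v$ and every $\ell_e$ with $e\ne e'$. The requirements are polynomially many strict linear inequalities, so $\tau$ and $Y$ can be chosen with polynomially many bits. The same will be true of $\sigma$.

In both constructions, $g$ is the lower convex envelope of all these points. Adding an affine function makes $g$ positive and increasing in each frequency, without changing any excess.

**First construction.** Take $\sigma=0$ and

$$b_e=m_e+\tau w_e+\tau(f_u-f_v),\qquad b'_e=m_e+\tau w_e-\tau(f_u-f_v).$$

The points $f_u,f_v,b'_e,b_e$ are the vertices of a trapezoid $Q_e$. Its diagonals $[f_u,b'_e]$ and $[f_v,b_e]$ cross at a point $x_e$. Only the corners of the cube are mandatory. The candidates are the $f_v,b_e,b'_e$, and $\mu$ is uniform on the points $b_e,b'_e,x_e$.

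**Lemma 5.** *In the first construction, a vertex cover of $\Gamma$ of size $r$ yields a table of size $2|E|+r$ with zero excess. Conversely, a table $F$ with zero excess yields, in polynomial time, a vertex cover of size at most $|F|-2|E|$.*

*Proof.* By (P), $g\ge\ell_e$, with equality exactly on $Q_e$. So for $x\in Q_e$, we have $h_F(x)=g(x)$ if and only if $x$ is a mixture of selected points of $Q_e$. Every candidate lies on some $\ell_e$, hence on the graph of $g$. By (P) again, the only candidates in $Q_e$ are its four vertices.

The excess is therefore zero exactly when, for every edge $e=uv$, the table contains $b_e$, $b'_e$, and at least one of $f_u,f_v$. ∎

**Second construction.** Take $b_e=m_e+\tau w_e$ and $b'_e=m_e-\tau w_e$, and then a small $\sigma>0$. The corners and all the $b_e,b'_e$ are mandatory. The candidates are the $f_v$, and $\mu$ gives a weight $\mu_e$ to $m_e$.

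**Lemma 6.** *In the second construction, all the points lie on the graph of $g$, and*

$$H(\emptyset)-H(F)=\sigma\sum_{uv\in E:\ f_u,f_v\in F}\mu_{uv}.$$

*Proof.* The point $a_v$ is supported from below by $\ell_v$. For $e=uv$, let $\lambda$ be affine, with $\lambda(f_u)=\lambda(f_v)=0$ and $\lambda(b_e)=1$. Then $\lambda(b'_e)=-1$. By (P), for small $\sigma$, the functions $\ell_e\pm\sigma\lambda$ lie on or below all the points, and they pass through the points over $b_e$ and $b'_e$ respectively. The corners are extreme points of the cube. So all the points lie on the graph of $g$.

If $f_u,f_v\in F$, then $h_F(m_e)=\ell_e(m_e)$. Suppose instead that $f_v\notin F$. Mixing $b_e$ and $b'_e$ gives $h_F(m_e)\le\ell_e(m_e)+\sigma$. Let $\lambda'$ be affine, with $\lambda'(f_u)=0$ and $\lambda'(b_e)=\lambda'(b'_e)=1$. For small $\sigma$, every point except $a_v$ lies on or above $\ell_e+\sigma\lambda'$. Hence $h_F(m_e)=\ell_e(m_e)+\sigma$. The case $f_u\notin F$ is symmetric. ∎

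### 4.2 Exactly $N$ points, and three domains

**Theorem 3.** *The following hold even for a convex power function and finitely many single-point tasks with rational data.*

*(a) Let $d=2$, with only the corners mandatory. Unless P = NP, no polynomial-time algorithm returns a table of at most $N$ points whose excess is within any finite factor of the least possible.*

*(b) Let $d=3$, with only the corners mandatory. There is $\varepsilon_0>0$ such that, unless P = NP, no polynomial-time algorithm returns a table $F$ with $|F|\le(1+\varepsilon_0)N$ and $H(F)\le H^*(N)$.*

*(c) Let $d=3$, with the mandatory set part of the input. Under the Exponential Time Hypothesis, for no constant $A\geq1$ does a polynomial-time algorithm return a table $F$ with $|F|\le AN$ and $H(F)\le H^*(N)$.*

*Proof.* (a) Such an algorithm decides whether zero excess is attainable with $N$ points. By Lemma 5, it solves vertex cover in planar graphs, which is NP-complete [11].

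(b) There is $\delta>0$ such that approximating vertex cover in cubic graphs within $1+\delta$ is NP-hard [1]. In a cubic graph, the minimum size $r$ of a vertex cover is at least $|E|/3$, so $2|E|+r\le7r$. Run the algorithm on the first construction for every $N\le n$, and keep the smallest table with zero excess. By Lemma 5, it gives a vertex cover of size at most

$$(1+\varepsilon_0)(2|E|+r)-2|E|\le(1+7\varepsilon_0)r.$$

Take $\varepsilon_0=\delta/7$.

(c) Manurangsi [17] proves the following under the Exponential Time Hypothesis, for some constant $\beta>0$. Given a graph on $\nu$ vertices and an integer $N$, no polynomial-time algorithm distinguishes the case where there is a clique of size $N$ from the case where all $N$-vertex subgraphs have edge density at most $\nu^{-1/(\log\log\nu)^\beta}$.

We may assume $N\ge2$. Discard isolated vertices, and run the algorithm on the second construction with equal weights. If there is a clique, then by Lemma 6 it returns at most $AN$ vertices spanning at least $\binom N2$ edges. Any such set has at least $N$ vertices and density at least $1/(2A^2)$. By averaging, so does one of its subsets of size $N$. For large $\nu$ this is impossible in the second case, so the two cases are distinguished. ∎

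### 4.3 The size of the exchanges

The order $1/\sqrt q$ in Theorem 1 is best possible. The corresponding fact for hitting sets is due to Jartoux and Mustafa [15]. In our model it has a short proof.

**Proposition 2.** *For every $q\ge2$, Theorem 1 becomes false if $\gamma$ is replaced by $1/2$.*

*Proof.* Use the second construction with $d=2$. Let $\Gamma$ be the disjoint union of a $k\times k$ grid, with edge weights 1, and a matching of $M$ edges, with weights $2-2/\sqrt q$. Make one end of each matching edge mandatory, and let $L$ consist of the other ends.

A set of $j\le q$ grid vertices occupying $r$ rows and $r'$ columns spans at most

$$2j-r-r'\le2j-2\sqrt j\le j(2-2/\sqrt q)$$

edges. So $L$ is $q$-stable, by Lemma 6. Take $N=k^2$ and $M=\lceil N/(1-\frac1{2\sqrt q})\rceil$. For large $k$ we have $2k^2-2k>M(2-2/\sqrt q)$, so the grid is a better table than $L$. ∎

## 5 Several extensions

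### 5.1 The saving with exactly $N$ points

The *saving* of a table $F$ is $H(\emptyset)-H(F)$. Unlike the excess, it can be approximated without extra points.

**Corollary 1.** *Under the assumptions of Theorem 2, with $N\ge1$ and $\varepsilon\le1/3$, one can find within the same time bound a table of at most $N$ points whose saving is at least $1-3\varepsilon$ times the best possible.*

*Proof.* Apply Lemma 1(a) to $F_0\cup F$. For each task, at most three points of $F$ increase its cost when deleted, and each does so by at most $\varphi[\emptyset]-\varphi[F]$. Hence

$$\sum_{v\in F}\big(H(F\setminus\{v\})-H(F)\big)\le3\big(H(\emptyset)-H(F)\big).$$

Start from the table of Theorem 2. While more than $N$ points remain, delete the point whose loss is smallest. There are at most $\varepsilon N$ deletions, and each loses at most a fraction $3/N$ of the initial saving. ∎

### 5.2 Diminishing returns

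A designer also has to choose $N$. With two domains, $H^*$ is convex in $N$ up to a shift of order $\sqrt N$.

**Corollary 2.** *In the general model, for all integers $N_1,N_2\ge0$,*

$$H^*\Big(\frac{N_1+N_2}2+250\sqrt{N_1+N_2}\Big)\le\frac{H^*(N_1)+H^*(N_2)}2.$$

*Proof.* Let $L$ and $O$ be optimal for $N_1$ and $N_2$, and let $s=|L\cup O|$. If $s\le1$, use the table $L\cup O$. Otherwise apply Lemma 3 to $G[W]$ with $\psi=\chi$, and use the cover $A_1\cup Z,\ A_2\cup Z$. By (3),

$$|S_i|\le|L|+\chi(A_i)+2|Z|\le\frac{|L|+|O|}2+\frac72+4\kappa\sqrt s\le\frac{N_1+N_2}{2}+250\sqrt{N_1+N_2}.$$

By (1), $H(S_1)+H(S_2)\le H(L)+H(O)$. ∎

This fails with three domains. In the second construction on a complete graph with $N$ vertices and equal weights, half of the saving requires about $N/\sqrt2$ points.

### 5.3 Simplification of convex hulls

The general model also contains purely geometric problems.

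**Corollary 3.** *Fix $0<\varepsilon\le1$ and one of the criteria below. Given $n$ rational points in $\mathbb{R}^3$ and $N\ge1$, one can select in polynomial time at most $(1+\varepsilon)N$ of them whose convex hull is at least as good as the hull of any $N$ of them. The criteria are:*

- *the largest volume;*
- *the largest total weight of the polytopes met, in a given list of rational polytopes (possibly single points) with nonnegative rational weights;*
- *the smallest sum of squared distances to a given list of rational points.*

*Proof.* Try each input point as the only mandatory point, and apply Theorem 2 with $N-1$. For the volume, take the tasks $-\mathbf 1_{\{z\}}$, with $z$ distributed according to Lebesgue measure on a bounding box. For the second criterion, take $-\mathbf 1_X$ for each polytope $X$. For the third, take $\|\cdot-z\|^2$ for each listed point $z$. In each case $H$ is exactly computable. ∎

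### 5.4 Further extensions

The constant $\gamma$ is too large for Theorem 1 to say anything about exchanges of two or three points. A sharp guarantee for such exchanges would be of practical use.

Our results do not cover switching overheads, tasks that share a time window, or operating points with different hardware costs. They also concern tables of frequency pairs. Choosing a separate list of frequencies for each domain is a different problem.

## 6 Conclusion

With one clock, the best table is found by dynamic programming. With two clocks, independent tasks and free switching, local search matches the best table at the price of an arbitrarily small proportion of extra points, whatever the power function and the workload. Unless P = NP, these extra points are necessary for a polynomial-time algorithm, and the guarantee does not extend to three clocks.

## References

1. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.
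2. N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3(4):801–808, 1990.
3. S. Bandyapadhyay and K. Varadarajan. On variants of k-means clustering. In *Symposium on Computational Geometry*, 2016.
4. S.N. Bhatt and F.T. Leighton. A framework for solving VLSI graph layout problems. *Journal of Computer and System Sciences*, 28(2):300–343, 1984.
5. T.M. Chan and E. Grant. Exact algorithms and APX-hardness results for geometric packing and covering problems. *Computational Geometry*, 47(2):112–124, 2014.
6. T.M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48(2):373–392, 2012.
7. S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In *European Symposium on Algorithms*, 2018. arXiv:1607.06665.
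8. S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
9. V. Cohen-Addad, P.N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. In *IEEE Symposium on Foundations of Computer Science*, 2016.
10. G. Das and M.T. Goodrich. On the complexity of optimization problems for 3-dimensional convex polyhedra and decision trees. *Computational Geometry*, 8(3):123–137, 1997.
11. M.R. Garey, D.S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.
12. B. Gaujal and E. Thierry. Optimal frequency selection in circuit designs for energy minimization. LIP, ENS Lyon.
13. S. Hua and G. Qu. Voltage setup problem for embedded systems with multiple voltages. *IEEE Transactions on VLSI Systems*, 13(7), 2005.
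14. A. Jacobson. Progressive convex hull simplification. arXiv:2604.14468, 2026.
15. B. Jartoux and N.H. Mustafa. Optimality of geometric local search. In *Symposium on Computational Geometry*, 2018.
16. M.A. Lopez and S. Reisner. Linear time approximation of 3D convex polytopes. *Computational Geometry*, 23(3):291–301, 2002.
17. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *ACM Symposium on Theory of Computing*, 2017.
18. N.H. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44(4):883–895, 2010.
19. G. Pagès and B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50(2):747–780, 2012.
20. J. Richter-Gebert. *Realization Spaces of Polytopes*. Lecture Notes in Mathematics 1643, Springer, 1996.
21. S. Saewong and R. Rajkumar. Practical voltage-scaling for fixed-priority RT-systems. In *IEEE Real-Time and Embedded Technology and Applications Symposium*, 2003.
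22. J. Spaan, K.-H. Chen, and A.-L. Varbanescu. Reducing compute waste in LLMs through kernel-level DVFS. arXiv:2601.08539, 2026.
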